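# Optimal Randomized Methods for Finite-sum Minimization: the Exact Linear Rate under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best dimension-independent linear rate for minimizing an average of $n\ge2$ functions, each $L$-smooth and $\mu$-strongly convex, when every iteration accesses one component drawn independently and uniformly. The error is the expected squared distance to the minimizer. Put $\kappa=L/\mu>1$, $a=1+(\kappa-1)/n$ and $b=1-(1-1/\kappa)/n$. The optimal contraction factor is exactly $1-\theta/n$, where
$$\theta=\frac{4-b}{1+\sqrt{1+a(4-b)}}\ \text{ for gradient oracles},\qquad \theta=\frac{2}{1+\sqrt{ab}}\ \text{ for proximal oracles}.$$
Under this sampling, the lower bound holds for all randomized black-box methods and for methods performing arbitrary subspace searches. It comes from a high-dimensional instance whose coordinates form a tree. The rate is attained by a fixed-step method, which also handles a convex regularizer. No other i.i.d. sampling gives a better rate. For gradient oracles and $\kappa/n\to\infty$, no rule for selecting components improves the exponent by more than a factor $2/\sqrt3$.

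## 1 Introduction

Many problems in statistics and machine learning take the form
$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{j=1}^n f_j(x)+g(x),\tag{OPT}$$
with smooth strongly convex components $f_j$ and a simple convex term $g$. When $n$ is large, they are usually solved by methods that access one random component per iteration.

The complexity of such methods is known up to constant factors. Because convergence is linear, these constants sit in the exponent, and the ratio between the known upper and lower bounds on the error grows exponentially with the number of iterations. For a single function the gap has been closed. To our knowledge, it has remained open for randomly sampled sums.

We close it for independent uniform sampling of components with common constants $\mu$ and $L$. For $1\ll n\ll\kappa$, dividing the expected squared distance by $e$ asymptotically costs $\sqrt{n\kappa/3}$ gradient calls, or $\sqrt{n\kappa}/2$ proximal calls. We first bound what idealized methods with unlimited subspace searches can achieve, and then reach the same rate with fixed steps.

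### 1.1 Related works

#### 1.1.1 Links with subspace-search methods

Drori and Taylor [7] showed that the guarantees of a greedy method, which minimizes over the span of past gradients, can be transferred to fixed-step methods. For smooth convex and for Lipschitz convex functions, the resulting methods are optimal. They named finite sums and proximal terms among the possible extensions. Our results show that subspace searches can be eliminated for uniformly sampled sums as well, with no loss in the rate.

#### 1.1.2 Links with incremental methods

Variance reduction [4,11,14] yields linear convergence, and accelerated variants [1,3,13,19] need $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ calls. Lower bounds are due to Lan and Zhou [13], for span methods with i.i.d. sampling, and to Woodworth and Srebro [18], for general randomized methods with gradient and proximal oracles.

For $1\ll n\ll\kappa$, write contraction factors as $1-C/\sqrt{n\kappa}$. The gradient method of [19] guarantees $C=1/\sqrt3$, the proximal method of [3] guarantees $C=1$, and the gradient lower bound of [13] leaves room for $C=4$. Zhou, So and Cheng [20] improved the upper bounds for both oracles by shifting the strong convexity out of the objective. We prove that the optimal values are $C=\sqrt3$ for gradients and $C=2$ for proximal calls. Our method uses such a shift, together with one stored point per component as in [13,19].

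#### 1.1.3 Links with exact complexity results

For one smooth convex function, the exact minimax risk is given in [6,12]. For one smooth strongly convex function, the optimal factor is $(1-\kappa^{-1/2})^2$; the methods are in [15,17] and the lower bound is in [8]. Upadhyaya et al. [16] extended these methods to composite objectives. Our gradient formula reduces to this factor at $n=1$. In a different stochastic model, Grimmer and Shen [9] give an exact analysis of stochastic gradient descent under bounded variance.

Our hard instance is assembled from chains of the type used in [6,8]. We pass to general randomized methods through random rotations and locally inactive pieces, as in [18], with a norm term that neutralizes distant queries, as in [5]. The new ingredient is branching. Giving each component its own chain, as in [13], proves only $C\le2$ for gradients, even with the chains of [8].

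### 1.2 Paper organization and main contributions

Section 2 defines the model and states the main theorem. Section 3 constructs the tree instance and derives a lower bound valid along every sequence of components. Section 4 presents the matching fixed-step method, and then treats gradient oracles, proximal oracles and other sampling rules. Section 5 lists what remains open. The longer proofs are in the appendices.

### 1.3 Notations

We write $\mathcal F_{\mu,L}$ for the class of $L$-smooth, $\mu$-strongly convex functions, $x_*$ for the solution of (OPT), and
$$\operatorname{prox}_{hf}(v)=\arg\min_x\{hf(x)+\tfrac12\|x-v\|^2\}.$$
Norms are Euclidean. Throughout, $n\ge2$ and $0<\mu<L<\infty$.

A *word* is a finite sequence of letters from $\{1,\dots,n\}$. The length of $w$ is $|w|$, the empty word is $\emptyset$, and $wj^k$ is $w$ followed by $k$ copies of $j$.

## 2 Basic definitions

**Definition 1.** Given $R>0$, an *input* consists of $f_1,\dots,f_n\in\mathcal F_{\mu,L}(\mathbb R^d)$, a closed proper convex function $g$, and a point $x_0$ with $\|x_0-x_*\|\le R$.

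Fix $H\in[0,\infty]$. A *call* to component $j$, with a point $v$ and a finite step $h\in[0,H]$, returns $x=\operatorname{prox}_{hf_j}(v)$, $f_j(x)$ and $\nabla f_j(x)$. Thus $H=0$ is the gradient oracle and $H=\infty$ is the unrestricted proximal oracle.

**Definition 2.** A method is given $n,\mu,L,R,g,x_0$ and the values and gradients of all components at $x_0$. It makes $N$ calls, to components $j_1,\dots,j_N$, and outputs $\hat x$.

- In a *black-box method*, the points, steps and output are measurable functions of the given data, earlier answers and a random seed.
- A *subspace-search method*, defined for $g=0$, may use complete knowledge of the input. Its points and output must lie in $x_0$ plus the span of the vectors $x-x_0$ and $\nabla f_j(x)$ received so far.

Under *uniform sampling*, the indices are independent and uniform on $\{1,\dots,n\}$. A method may see all sampled indices in advance.

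The dimension-independent minimax risk under uniform sampling is
$$\mathcal R_N:=\sup_{d}\ \inf_{\text{black-box methods}}\ \sup_{\text{inputs with }g=0}\ \mathbb E\|\hat x-x_*\|^2 .$$
To describe it, set
$$a=1+\frac{\kappa-1}{n},\qquad b=1-\frac{\kappa-1}{n\kappa},\qquad \Gamma=\frac{1+HL}{1+H\mu},\qquad \gamma_*=\frac{2}{b+\sqrt{b/a}},\qquad \gamma=\min\{\Gamma,\gamma_*\},$$
with $\Gamma=\kappa$ if $H=\infty$. Let $\theta$ be the positive root of
$$a\theta^2+2\gamma\theta+b\gamma^2=4\gamma,\tag{1}$$
which exists because $b\gamma<2$, and put $\rho=1-\theta/n$.

**Theorem 1.** *Under uniform sampling, for every $H\in[0,\infty]$ and $N\ge0$,*
$$(1-\theta)\,\rho^N R^2\ \le\ \mathcal R_N\ \le\ (\kappa-1)\,\rho^N R^2 .$$
*In particular, $\lim_N\mathcal R_N^{1/N}=\rho$. The lower bound also holds for subspace-search methods. The upper bound is achieved by a fixed-step method, for every closed proper convex $g$.*

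The lower bound is Corollary 1 and the upper bound is Theorem 3. Both use the following facts.

**Lemma 1.** *We have $0<\theta<1$, $1\le\gamma\le\theta\sqrt\kappa$ and $b\gamma^2\le a\theta^2$. The last inequality is an equality if $\gamma=\gamma_*$.*

*Proof.* Since $0<b<1<a$, we have $\gamma_*>1$, so $\gamma\ge1$. Direct computation gives
$$ab-1=\frac{(n-1)(\kappa-1)^2}{n^2\kappa}>0,\qquad \kappa b-a=(\kappa-1)\Big(1-\frac2n\Big)\ge0 .$$
By (1) and the arithmetic–geometric mean inequality, $4\gamma\ge2\gamma\theta(1+\sqrt{ab})$, so $\theta<1$.

The left side of (1) increases with $\theta>0$, and at $\gamma\sqrt{b/a}$ it equals $4\gamma^2/\gamma_*\le4\gamma$. Hence $\theta\ge\gamma\sqrt{b/a}\ge\gamma/\sqrt\kappa$, and the first inequality is an equality if $\gamma=\gamma_*$. ∎

**Normalization.** Dividing $F$ by $L-\mu$ and multiplying steps by $L-\mu$ leaves $\kappa$ and $\Gamma$ unchanged. We therefore assume $L-\mu=1$ and put $\sigma=n\mu$. Then
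$$\sigma+n=\kappa\sigma,\qquad a=1+\frac1\sigma,\qquad b=1-\frac1{\kappa\sigma}.\tag{2}$$

A convex function has a $1$-Lipschitz gradient if and only if it is the Moreau envelope of a closed proper convex function [2, Theorem 18.15]. Thus $f_j\in\mathcal F_{\mu,L}$ if and only if
$$f_j(x)=\frac\mu2\|x\|^2+\min_y\Big\{\phi_j(y)+\frac12\|x-y\|^2\Big\}\tag{3}$$
for such a function $\phi_j$. With $p=\nabla f_j(x)-\mu x$, the minimizer in (3) is $y=x-p$, and $p\in\partial\phi_j(y)$.

Consider a call with step $h$ at the point $(1+h\mu)q$. The equation $x+h\nabla f_j(x)=(1+h\mu)q$ becomes
$$y+\gamma' p=q,\qquad \gamma'=\frac{1+hL}{1+h\mu}\in[1,\Gamma].\tag{4}$$
We refer to this as the call $(q,\gamma')$. Its answer is determined by $y=\operatorname{prox}_{\gamma'\phi_j}(q)$ and $\phi_j(y)$.

## 3 Analysis of subspace-search methods

In this section, $g=0$ and $x_0=0$. We build an input with one coordinate per word, in which coordinate $wj$ can be discovered only by calling component $j$ after $w$ has been discovered.

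### 3.1 A tree of chains

**Definition 3.** Let $P_0\ge0$ and $Y_0,P_1,Y_1,A>0$, and set
$$X=P_0+Y_0,\qquad \alpha=\frac{(A-P_1)(Y_1-\gamma A)}{AY_1},\qquad \beta=\frac{P_0Y_0}{AY_1},\qquad r=\alpha+(n-1)\beta .$$
These parameters are *admissible* if $0<r<1$ and
$$Y_1-P_1=X,\quad P_1=\sigma X+(n-1)P_0,\quad P_1\le A\le \frac{Y_1}{\gamma},\quad (\Gamma-\gamma)(A-P_1)=0.\tag{5}$$

Fix admissible parameters. Assign weights $s_w\ge0$ to nonempty words by setting $s_j^2=(1-r)R^2/(nX^2)$ for one-letter words, and
$$s_{wj}^2=\begin{cases}\alpha s_w^2&\text{if $w$ ends with $j$,}\\ \beta s_w^2&\text{otherwise.}\end{cases}$$
Then
$$\sum_{|w|=k}X^2s_w^2=(1-r)r^{k-1}R^2.\tag{6}$$

Fix a depth $D$ and a perturbation $\tau\ge0$. Let $\mathcal W$ be the set of nonempty words of length at most $D$. For each $j$, this set is partitioned into *chains*
$$\{v,vj,\dots,vj^K\}\cap\mathcal W,\qquad K=D-|v|,$$
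where $v$ is empty or is a word of $\mathcal W$ not ending with $j$. To each chain we attach the following affine functions on $\mathbb R^{\mathcal W}$, for $1\le k\le K+1$:
$$\ell_{v,k}(y)=P_0s_vy_v-\sum_{i=1}^{k-1}\Big(P_1s_{vj^i}y_{vj^i}+\gamma A(A-P_1)s_{vj^i}^2\Big)-As_{vj^k}y_{vj^k}-k\tau .$$
Terms indexed by words outside $\mathcal W$ are omitted. If $v\ne\emptyset$, we also include the piece $\ell_{v,0}=0$. Define
$$\psi_j(y)=\sum_v\max_k\ell_{v,k}(y).$$

**Lemma 2.** *Let $\tau=0$ and $x^\circ_w=Xs_w$. Let $(y^j_w,p^j_w)$ be $(Y_1s_w,-P_1s_w)$ if $w$ ends with $j$, and $(Y_0s_w,P_0s_w)$ otherwise. Then*
$$y^j+p^j=x^\circ,\qquad \sigma x^\circ+\sum_jp^j=0,\qquad p^j\in\partial\psi_j(y^j).$$

*Proof.* The two equalities follow from (5). On each chain, the slope of the last piece $\ell_{v,K+1}$ is the restriction of $p^j$. It therefore suffices to show that this piece is maximal at $y^j$. At that point,
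$$\ell_{v,1}-\ell_{v,0}=AY_1(\beta s_v^2-s_{vj}^2)\quad(v\neq\emptyset),\qquad \ell_{v,k+1}-\ell_{v,k}=AY_1(\alpha s_{vj^k}^2-s_{vj^{k+1}}^2)\quad(k\ge1).$$
All these differences vanish except the last one on the chain. There the negative term is omitted, so the difference is nonnegative. ∎

Let $G>0$ be a common Lipschitz constant of the $\psi_j$ and of the functions obtained from them by deleting pieces. Choose $G'>0$ such that, for $\tau=0$, we have $2G\|y^j\|-G'\le\psi_j(y^j)$ for all $j$. Given a matrix $U$ with orthonormal columns $U_w\in\mathbb R^d$, $w\in\mathcal W$, set
$$\phi_j(y)=\max\{\psi_j(U^\top y),\ 2G\|y\|-G'\},\tag{7}$$
and define $f_j$ by (3).

For $\tau=0$, Lemma 2 gives $Up^j\in\partial\phi_j(Uy^j)$. Hence $\nabla f_j(Ux^\circ)=U(\mu x^\circ+p^j)$, and $Ux^\circ$ minimizes $F$.

The perturbation lowers $F$ by at most $C_0\tau$ everywhere, where $C_0=(D+1)(|\mathcal W|+1)$. By strong convexity, for general $\tau$,
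$$\|x_*-Ux^\circ\|^2\le 2C_0\tau/\mu.\tag{8}$$
Since $\|x^\circ\|^2=(1-r^D)R^2<R^2$, the construction gives a valid input for all small $\tau$, uniformly in $d$ and $U$.

### 3.2 A bound on the progress of a method

Let $S$ be a set of words of length less than $D$ that contains $\emptyset$ and all prefixes of its elements. It represents the discovered coordinates.

For a chain $v$ of component $j$, let $k_v$ be the least $i\ge0$ with $vj^i\notin S$. Define $\psi_j^S$ by keeping only the pieces with $k\le k_v$, and define $\phi_j^S$ from $\psi_j^S$ as in (7). The function $\phi_j^S$ involves only the columns of $U$ indexed by
$$S^{+j}:=S\cup\{wj:w\in S\}.$$

**Lemma 3.** *For $\tau>0$ there is $\delta_0>0$, independent of $d$, $U$ and $S$, with the following property. Let $0<\gamma'\le\Gamma$, and let $q$ satisfy $|\langle U_w,q\rangle|\le\delta_0\|q\|$ for all $w\in\mathcal W\setminus S$. Then $y=\operatorname{prox}_{\gamma'\phi_j^S}(q)$ satisfies*
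$$y=\operatorname{prox}_{\gamma'\phi_j}(q),\qquad \phi_j(y)=\phi_j^S(y).$$
*Moreover, $y$ lies in the span of $q$ and the columns indexed by $S^{+j}$.*

The proof is in Appendix A.

Accordingly, let $S_0$ consist of the words of length at most one, and let $S_t=S_{t-1}^{+j_t}$. These sets are closed under prefixes. We measure the undiscovered part of the solution by
$$M_i^{(t)}=\frac{X^2}{R^2}\sum_{w\notin S_t,\ w\text{ ends with }i}s_w^2,\qquad \Phi(j_1,\dots,j_N)=\sum_{i=1}^nM_i^{(N)},$$
where words of all lengths are counted.

After a call to $j$, the undiscovered words ending with $j$ are exactly the words $wj$ for which $w$ was undiscovered before the call. Together with (6), this gives
$$M_i^{(0)}=\frac rn,\qquad M_{i}^{(t)}=\begin{cases}\alpha M_i^{(t-1)}+\beta\sum_{l\ne i}M_l^{(t-1)}&\text{if } i=j_t,\\ M_i^{(t-1)}&\text{otherwise.}\end{cases}\tag{9}$$

**Theorem 2.** *Fix admissible parameters, $N\ge0$ and $\varepsilon>0$. For all sufficiently large $d$, the following hold.*

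1. *There is an input on which every subspace-search method, along every index sequence, satisfies $\|\hat x-x_*\|^2\ge(\Phi(j_1,\dots,j_N)-\varepsilon)R^2$.*
2. *For every black-box method there is an input with $\mathbb E\|\hat x-x_*\|^2\ge(\bar\Phi-\varepsilon)R^2$. Here $\bar\Phi=\mathbb E\,\Phi$ if the index sequence is drawn from a fixed law, and $\bar\Phi=\min\Phi$ if the method chooses the indices adaptively.*

The proof is in Appendix B. It remains to choose the parameters.

**Lemma 4.** *The following parameters are admissible, with $r=1-\theta$:*
$$P_0=\frac{\gamma}{\kappa\sigma},\qquad Y_0=\frac\theta\sigma,\qquad P_1=\theta+b\gamma,\qquad Y_1=a\theta+\gamma,\qquad A=2 .$$
*If $\gamma=\gamma_*$, then $\alpha=0$.*

*Proof.* By (2),
$$P_1=\theta+\gamma-P_0,\qquad Y_1=\theta+\gamma+Y_0,\qquad \sigma X+nP_0=\theta+\gamma.$$
These give the first two conditions in (5). By (1) and Lemma 1,
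$$\theta Y_1+\gamma P_1=4\gamma,\qquad \theta Y_1-\gamma P_1=a\theta^2-b\gamma^2\ge0 .$$
Hence $P_1\le2\le\theta Y_1/\gamma\le Y_1/\gamma$. If $\gamma=\gamma_*$, then $P_1=2$ and $\alpha=0$. Otherwise $\gamma=\Gamma$. This proves (5).

Next, (2) gives $\gamma Y_0-\theta P_0=nP_0Y_0$, so
$$P_1Y_1-(n-1)P_0Y_0=(\theta+\gamma)^2+\theta Y_0-\gamma P_0=4\gamma .$$
Therefore
$$2Y_1r=(2-P_1)(Y_1-2\gamma)+(n-1)P_0Y_0=2Y_1-8\gamma+2\gamma P_1=2Y_1(1-\theta).\qquad∎$$

**Corollary 1.** *The lower bound of Theorem 1 holds for black-box methods and for subspace-search methods.*

*Proof.* Averaging (9) over a uniform index multiplies $\sum_iM_i$ by $1-(1-r)/n$. With the parameters of Lemma 4, $\mathbb E\,\Phi=(1-\theta)\rho^N$. Apply Theorem 2 and let $\varepsilon\to0$. ∎

## 4 Eliminating the subspace searches

We now attain the rate $\rho$ with fixed steps. Define
$$\omega=\frac{\gamma}{\kappa\theta+\gamma},\qquad \xi=\frac{\kappa\theta+\gamma}{\kappa\sigma},\qquad m=\sigma+n\omega,\qquad c=\sigma(1-2\omega)-n\omega^2 .$$
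By (2) and Lemma 1,
$$c=\sigma\big((1-\omega)^2-\kappa\omega^2\big)=\frac{\kappa\sigma(\kappa\theta^2-\gamma^2)}{(\kappa\theta+\gamma)^2}\ge0.\tag{10}$$
In particular $1-2\omega>0$, and we may set
$$\chi=\frac{2(n-\theta)c}{\theta(1-2\omega)}.$$
For $\lambda\ge0$ and $u=(u_1,\dots,u_n)$, let
$$\mathcal P_\lambda(z,u)=\arg\min_x\Big\{ng(x)+\Big\langle\sum_iu_i,x\Big\rangle+\frac m2\|x\|^2+\frac\lambda2\|x-z\|^2\Big\}.$$
Evaluating $\mathcal P_\lambda$ takes one proximal step on $g$.

> **Optimal incremental method (OIM)**, in the normalization $L-\mu=1$
>
> Input: $x_0$ and $N$. Set $h=(\gamma-1)/(L-\gamma\mu)$ and $z=x_0$. For each $j$, put $p=\nabla f_j(x_0)-\mu x_0$ and set $y_j=x_0-p$, $u_j=p-\omega x_0$.
>
> For $t=1,\dots,N$, with $j=j_t$:
> $$\begin{aligned}
> x&=\mathcal P_\chi(z,u),\qquad \hat p=u_j+\omega x,\\
> q&=(1-\theta)y_j+\theta(x-\hat p)+\gamma\hat p,\\
> x'&=\operatorname{prox}_{hf_j}\big((1+h\mu)q\big),\qquad p=\nabla f_j(x')-\mu x',\\
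> y_j&\leftarrow x'-p,\qquad u_j\leftarrow u_j+\tfrac{\theta+\gamma}{2}(p-\hat p),\qquad z\leftarrow x-\tfrac\xi2(p-\hat p).
> \end{aligned}$$
> Output: $\hat x=\mathcal P_{cn/m}(z,u)$.

The step $h$ lies in $[0,H]$ because $1\le\gamma\le\Gamma$ and $\gamma<\kappa$. The method stores $2n+O(1)$ vectors. If $\sum_iu_i$ is maintained, an iteration costs one call, one proximal step on $g$ and $O(d)$ further operations.

**Theorem 3.** *Under uniform sampling, for every input in every dimension, OIM satisfies*
$$\mathbb E\|\hat x-x_*\|^2\le(\kappa-1)\,\rho^N\|x_0-x_*\|^2 .$$

The proof is in Appendix C. It completes the proof of Theorem 1.

*Remark 1.* The method and the hard instance are built from the same numbers. With the parameters of Lemma 4, one update changes the estimates $x$, $u_i+\omega x$ for $i\ne j$, and $u_j+\omega x$ by $-\frac12(p-\hat p)$ times $X$, $P_0$ and $-P_1$, respectively. Up to the factor $s_w$, these are the entries of $x^\circ$, $p^i$ and $p^j$ at a word $w$ ending with $j$.

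*Remark 2.* The initial pass over the components does not affect the rate. Without it, query $x_0$ until every index has been drawn, and output $x_0$ if this has not happened by time $N$. The waiting time $T$ is a sum of independent geometric variables with parameters $k/n$, $k=1,\dots,n$. Hence $\mathbb E\rho^{-T}=\prod_{k=1}^n k/(k-\theta)<\infty$, and only the prefactor changes.

For $g=0$, the rate also applies to $\mathbb EF(\hat x)-F(x_*)$, which lies between $\mu/2$ and $L/2$ times the expected squared distance.

### 4.1 Example: gradient oracles

For $H=0$ we have $\gamma=1$ and $h=0$, so OIM evaluates one gradient at $x'=q$. Solving (1) gives the following.

**Corollary 2.** *For gradient oracles under uniform sampling, the optimal factor is*
$$\rho=1-\frac{4-b}{n\big(1+\sqrt{1+a(4-b)}\big)} .$$

As $n\to\infty$, the number of calls per unit of $\log(1/\varepsilon)$ satisfies
$$\frac1{\log(1/\rho)}\sim\frac{n+\sqrt{4n^2+3n\kappa}}{3}.$$

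### 4.2 Example: proximal oracles

**Corollary 3.** *If $H\ge4/L$, the optimal factor under uniform sampling is*
$$\rho=1-\frac{2}{n+\sqrt{n^2+(n-1)(\kappa-1)^2/\kappa}} .$$
*It remains optimal if each iteration may make any fixed number of successive calls to the sampled component.*

*Proof.* Lemma 1 with $H=\infty$ gives $\gamma_*^2<\kappa$. Also $b>1/2$. The step $h_*$ corresponding to $\gamma_*$ in (4) therefore satisfies
$$h_*L=\frac{\gamma_*-1}{1-\gamma_*/\kappa}<\gamma_*<\frac2b<4.$$
Thus $\gamma=\gamma_*$ and $\theta=\gamma_*\sqrt{b/a}=2/(1+\sqrt{ab})$, which gives the formula.

By Lemma 4, $\alpha=0$. Repeating an index immediately then has no effect in (9), so Theorem 2 gives the second claim. ∎

In particular, one proximal call with a step below $4/L$ achieves the same rate as any fixed amount of local work on the sampled component.

### 4.3 Example: other sampling rules

**Corollary 4.** *Replace uniform sampling in the definition of $\mathcal R_N$ by another rule.*

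1. *For any $H$ and any i.i.d. sampling, $\mathcal R_N\ge\frac{1-\theta}{n}\rho^{N+1}R^2$.*
2. *For $H=0$ and any rule, including adaptive ones, $\mathcal R_N\ge(1-a^{-1/2})^{2+2N/n}R^2$.*

*Proof.* For the first claim, use the parameters of Lemma 4. Let $\Pi$ be the diagonal matrix of the sampling probabilities $\pi_j$. If some $\pi_j$ vanishes, then $M_j$ stays equal to $(1-\theta)/n$ and the claim follows.

Otherwise, let $T$ be the matrix with diagonal entries $\alpha$ and off-diagonal entries $\beta$. By (9),
$$\mathbb EM^{(N)}=\tfrac{1-\theta}n\big(I-\Pi(I-T)\big)^N\mathbf 1.$$
Set $Q=I-\Pi^{1/2}(I-T)\Pi^{1/2}$ and $v=\Pi^{-1/2}\mathbf 1$. Since $M^{(N)}\ge0$,
$$\mathbb E\,\Phi\ge\pi_{\min}\mathbf 1^\top\Pi^{-1}\mathbb EM^{(N)}=\tfrac{1-\theta}{n}\,\pi_{\min}\,v^\top Q^Nv .$$
We have $v^\top Qv=\|v\|^2-n\theta$ and $\|v\|^2\ge\max\{n^2,1/\pi_{\min}\}$. For even $N$, Jensen's inequality applied to the eigenvalues of the symmetric matrix $Q$ gives $\pi_{\min}v^\top Q^Nv\ge\rho^N$. For odd $N$, use that an additional call cannot increase $\Phi$.

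For the second claim, take $(P_0,Y_0,P_1,Y_1,A)=(0,1,\sigma,a\sigma,\sigma\sqrt a)$. These parameters are admissible, with $\beta=0$ and $\alpha=(1-a^{-1/2})^2$. If component $j$ is called $N_j$ times, convexity gives
$$\Phi=\frac1n\sum_j\alpha^{1+N_j}\ge\alpha^{1+N/n}.$$
In both cases, Theorem 2 concludes the proof. ∎

As $\kappa/n\to\infty$, the second claim limits the exponent per gradient call to $(2+o(1))/(n\sqrt a)$. OIM achieves $(\sqrt{4-b}+o(1))/(n\sqrt a)$, and $4-b>3$. In this regime no ordering gains more than a factor $2/\sqrt3\approx1.155$.

For well-conditioned problems the sampling assumption matters more; see also [10]. Indeed $\rho^n\ge1/4$ always holds, whereas a full gradient step contracts the squared distance by $(\kappa-1)^2/(\kappa+1)^2$.

## 5 Conclusion

For smooth strongly convex sums under independent uniform sampling, the optimal dimension-independent rate is given by the quadratic equation (1). This covers gradient oracles and proximal oracles with any bound on the step. A fixed-step method attains the rate, also in the presence of a convex regularizer. Subspace searches, function values, additional randomness and advance knowledge of the samples do not improve it.

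Several questions remain open. The two bounds of Theorem 1 differ by a factor independent of $N$, so the exact finite-horizon risk is not determined. Our instance has dimension at least exponential in $N$, and we do not know how far this can be reduced. We also leave open the exact rates for unequal smoothness constants, for minibatches, and for dependent orders such as random reshuffling.

## Appendix A. Proof of Lemma 3

Since $\phi_j\ge\phi_j^S$, the equality $\phi_j(y)=\phi_j^S(y)$ implies $y=\operatorname{prox}_{\gamma'\phi_j}(q)$. It is therefore enough to prove this equality and the span property.

The optimality condition for $y$ reads
$$q-y=\gamma'\big(\lambda Up+2G(1-\lambda)\nu\big),\qquad \lambda\in[0,1],\quad p\in\partial\psi_j^S(U^\top y),\quad \nu\in\partial\|\cdot\|(y).$$
If $y\ne0$, then $\nu=y/\|y\|$, and solving for $y$ gives
$$y=tq-t'Up\qquad\text{for some }t\in[0,1],\ t'\in[0,\Gamma].\tag{11}$$
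If $y=0$, then (11) holds with $t=t'=0$. As $p$ is supported on $S^{+j}$, the span property follows.

Set
$$R_1=\frac{G'}G+2G\kappa,\qquad G_1=(A+P_0)\sum_{w\in\mathcal W}s_w,\qquad \delta_0=\frac{\tau}{G_1R_1}.$$

*Case $\|q\|\ge R_1$.* The function $\phi_j^S$ is $2G$-Lipschitz and $\gamma'\le\kappa$, so $\|y\|\ge G'/G$. Since $\psi_j(0)\le0$,
$$\psi_j(U^\top y)\le G\|y\|\le2G\|y\|-G'.$$
Both $\phi_j(y)$ and $\phi_j^S(y)$ then equal the norm term.

*Case $\|q\|<R_1$.* Now $|\langle U_w,q\rangle|\le\tau/G_1$ for $w\notin S$. Fix a chain $v$ and write $k=k_v$, $s_i=s_{vj^i}$ and $\eta_i=\langle U_{vj^i},y\rangle$. By prefix-closedness, $vj^i\notin S$ for all $i\ge k$. We show that no deleted piece exceeds $\ell_{v,k}$ at $U^\top y$.

If $k=0$, then $p$ vanishes on the chain. By (11), all $|\eta_i|\le\tau/G_1$. Hence $\ell_{v,l}\le\tau-l\tau\le0=\ell_{v,0}$ for every $l\ge1$.

If $k\ge1$, the entry of $p$ at $vj^k$ lies in $[-As_k,0]$, and its later entries on the chain vanish. By (11),
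$$\eta_k\le\tau/G_1+\Gamma As_k,\qquad |\eta_i|\le\tau/G_1\quad(i>k).$$
For $l>k$, it follows that
$$\begin{aligned}\ell_{v,l}-\ell_{v,k}&=(A-P_1)s_k\eta_k-P_1\sum_{k<i<l}s_i\eta_i-As_l\eta_l-\gamma A(A-P_1)\sum_{k\le i<l}s_i^2-(l-k)\tau\\ &\le(\Gamma-\gamma)A(A-P_1)s_k^2+\tau-(l-k)\tau\ \le\ 0,\end{aligned}$$
where the last step uses (5). Thus $\psi_j(U^\top y)=\psi_j^S(U^\top y)$. ∎

## Appendix B. Proof of Theorem 2

Choose $D\ge N+1$ with $r^D\le\varepsilon/4$. By (8), choose $\tau>0$ so that the input is valid and $\|x_*-Ux^\circ\|\le\varepsilon R/8$.

Split $Ux^\circ=x_{\rm seen}+x_{\rm hid}$ according to whether $w\in S_N$. By (6),
$$(\Phi-\varepsilon/4)R^2\le\|x_{\rm hid}\|^2\le R^2.\tag{12}$$
Lemma 3 with $S=\{\emptyset\}$ and $q=0$ shows that the initial data involve only the columns indexed by $S_0$, and that the initial gradients lie in their span.

*Subspace-search methods.* Fix any $U$. By induction and Lemma 3, all vectors received up to call $t$ lie in the span of the columns indexed by $S_t$. Hence $\|\hat x-Ux^\circ\|\ge\|x_{\rm hid}\|$, and
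$$\|\hat x-x_*\|^2\ge\|x_{\rm hid}\|^2-\varepsilon R^2/4.$$
The first claim follows from (12).

*Black-box methods.* Draw $U$ uniformly among matrices with orthonormal columns, independently of the seed and of any externally sampled indices. Consider a simulated run in which call $t$ is answered using $\phi_{j_t}^{S_{t-1}}$.

Let $\mathcal G_t$ be the $\sigma$-field generated by the seed, the external indices, the sets $S_0,\dots,S_t$ and the columns indexed by $S_t$ in this run. The index, point and step of call $t+1$ are $\mathcal G_t$-measurable, and so is $S_{t+1}$.

Conditioning a uniform orthonormal family on specified columns leaves the other columns uniform in the orthogonal complement. By induction, this describes the law of the undiscovered columns given $\mathcal G_t$. For a $\mathcal G_t$-measurable vector $v$ and $w\in\mathcal W\setminus S_t$, Chebyshev's inequality therefore gives
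$$\mathbb P\big(|\langle U_w,v\rangle|>\delta\|v\|\ \big|\ \mathcal G_t\big)\le\frac1{\delta^2(d-|\mathcal W|)}.$$

Choose $0<\delta\le\delta_0$ with $\delta^2|\mathcal W|\le\varepsilon/4$. Apply the estimate to the $N$ query points, and to $v=\hat x-x_{\rm seen}$ at time $N$. Let $E$ be the event that all these inner products are within their thresholds. Then
$$\mathbb P(E^c)\le\frac{(N+1)|\mathcal W|}{\delta^2(d-|\mathcal W|)}\le\frac\varepsilon4$$
for all large $d$, uniformly over methods.

On $E$, Lemma 3 shows inductively that the actual and simulated runs coincide. Moreover, on $E$,
$$\|\hat x-Ux^\circ\|^2\ge\|v\|^2-2\delta\sqrt{|\mathcal W|}\,\|v\|\|x_{\rm hid}\|+\|x_{\rm hid}\|^2\ge(1-\varepsilon/4)\|x_{\rm hid}\|^2 .$$
With (12) and the choice of $\tau$, this gives $\|\hat x-x_*\|^2\ge(\Phi-3\varepsilon/4)R^2$ on $E$.

Since $\Phi\le1$, the expected error is at least $(\mathbb E\,\Phi-\varepsilon)R^2$, where $\Phi$ is evaluated on the indices of the simulated run. This is at least $(\bar\Phi-\varepsilon)R^2$. Some fixed $U$ achieves at least the average. ∎

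## Appendix C. Proof of Theorem 3

Set $p_j^*=\nabla f_j(x_*)-\mu x_*$, $y_j^*=x_*-p_j^*$ and $u_j^*=p_j^*-\omega x_*$. The function
$$B_j(y)=\phi_j(y)-\phi_j(y_j^*)-\langle p_j^*,y-y_j^*\rangle$$
is convex and nonnegative, and vanishes at $y_j^*$. With $e_j=u_j-u_j^*$, define
$$V=c\|z-x_*\|^2+\sum_j\|e_j\|^2+\sum_jB_j(y_j).$$
The definitions, together with (1), (2) and (10), give the identities
$$c\xi=\theta(1-\omega)-\gamma\omega,\qquad c\xi^2+(\theta+\gamma)^2=4\gamma,\tag{13}$$
$$(1-2\omega)m-n\omega(1-\omega)=c,\qquad m^2+cn=\kappa\sigma^2.\tag{14}$$

Optimality of $x_*$ means $-mx_*-\sum_ju_j^*\in n\partial g(x_*)$. For $x=\mathcal P_\lambda(z,u)$ and $e=x-x_*$, monotonicity of $\partial g$ thus yields
$$\Big\langle e,\ \sum_je_j+me+\lambda(x-z)\Big\rangle\le0.\tag{15}$$

*One call.* Let $x=\mathcal P_\chi(z,u)$, which does not depend on the index $j$ drawn in this iteration. Put $\Delta=p-\hat p$ and
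$$e_j^p=\hat p-p_j^*=\omega e+e_j,\qquad e_j^y=x-\hat p-y_j^*=(1-\omega)e-e_j.$$
By (4), the new stored point is
$$y_j^+=q-\gamma p=(1-\theta)y_j+\theta y_j^*+\theta e_j^y-\gamma\Delta .$$
The vector $p-p_j^*=e_j^p+\Delta$ is a subgradient of $B_j$ at $y_j^+$. Combining the subgradient inequalities toward $y_j$ and $y_j^*$, with weights $1-\theta$ and $\theta$, gives
$$B_j(y_j^+)\le(1-\theta)B_j(y_j)+\theta\langle e_j^y,e_j^p\rangle+\langle\theta e_j^y-\gamma e_j^p,\Delta\rangle-\gamma\|\Delta\|^2 .$$

The first identity in (13) gives $\theta e_j^y-\gamma e_j^p=c\xi e-(\theta+\gamma)e_j$. Using the second,
$$c\big\|e-\tfrac\xi2\Delta\big\|^2+\big\|e_j+\tfrac{\theta+\gamma}2\Delta\big\|^2=c\|e\|^2+\|e_j\|^2-\langle\theta e_j^y-\gamma e_j^p,\Delta\rangle+\gamma\|\Delta\|^2 .$$
When the last two displays are added, every term containing $\Delta$ cancels. The new value of $V$ therefore satisfies
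$$V^+\le c\|e\|^2+\sum_i\|e_i\|^2+\sum_iB_i(y_i)-\theta B_j(y_j)+\theta\langle e_j^y,e_j^p\rangle.\tag{16}$$

*Averaging over the index.* By (15) with $\lambda=\chi$, and by (14),
$$\begin{aligned}\sum_j\langle e_j^y,e_j^p\rangle&=n\omega(1-\omega)\|e\|^2+(1-2\omega)\Big\langle e,\sum_je_j\Big\rangle-\sum_j\|e_j\|^2\\&\le-c\|e\|^2-\sum_j\|e_j\|^2-(1-2\omega)\chi\langle e,x-z\rangle .\end{aligned}$$
Since $\frac\theta n(1-2\omega)\chi=2\rho c$, averaging (16) over $j$ gives
$$\mathbb E_jV^+\le\rho\Big(c\|e\|^2-2c\langle e,x-z\rangle+\sum_i\|e_i\|^2+\sum_iB_i(y_i)\Big)\le\rho V .$$
The last step uses $\|e\|^2-2\langle e,x-z\rangle=\|z-x_*\|^2-\|x-z\|^2$. Hence $\mathbb EV_N\le\rho^NV_0$.

*The initial value.* Let $e=x_0-x_*$ and $v_j=\nabla f_j(x_0)-\mu x_0-p_j^*$, so that $\|v_j\|\le\|e\|$. Initially $e_j=v_j-\omega e$, and the subgradient inequality gives $B_j(y_j)\le\langle v_j,e-v_j\rangle$. Thus
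$$\|e_j\|^2+B_j(y_j)\le(1-2\omega)\langle v_j,e\rangle+\omega^2\|e\|^2\le(1-\omega)^2\|e\|^2.$$
Since $c\le\sigma$, we obtain $V_0\le(\sigma+n)\|e\|^2=\kappa\sigma\|x_0-x_*\|^2$.

*The output.* Apply (15) with $\lambda=cn/m$, followed by the Cauchy–Schwarz inequality:
$$(m+\lambda)^2\|\hat x-x_*\|^2\le\Big\|\lambda(z-x_*)-\sum_je_j\Big\|^2\le\Big(\frac{cn^2}{m^2}+n\Big)V_N .$$
By (14), this reads $\|\hat x-x_*\|^2\le nV_N/(\kappa\sigma^2)$. Combining the three estimates and using $n/\sigma=\kappa-1$ proves the theorem. ∎
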